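# Three Sensors Beat Four: Blind Modes in Online Imitation Learning for Vlasov–Poisson Plasmas

Claude

*Autonomous unpublished manuscript*

**Abstract.** A small online imitation loss is known to keep a Vlasov–Poisson plasma stable, and DAgger has been proposed as the way to make this loss small. We determine when it does so, for the nonlinear equation observed through finitely many density sensors with noise level $\sigma$. The answer depends on whether some unstable standing wave has a node at every sensor. If there is no such wave, population DAgger reaches the optimal loss $\sigma^2$ in polynomially many rounds. If there is one, every DAgger iterate can fail, however small the noise. The optimal loss is then $\sigma$, and DAgger attains it, even with one sensor, once a weak probing field is added to the expert. For perturbations at the noise level and logarithmic horizons, these rates are sharp up to logarithmic factors. In the standard two-stream benchmark, three equispaced sensors fall in the first case and four fall in the second.

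## 1 Introduction

An external field that cancels the self-consistent field removes every kinetic instability of a Vlasov–Poisson plasma. A real controller has to approximate this expert from a few density measurements. Xia, Li and Mou [1] showed that a small behavior cloning error does not guarantee stability, whereas a small error along the learner's own rollout does. They proposed a DAgger iteration to reduce this online loss and tested it with four equispaced sensors.

Their guarantee assumes that the online loss is small, and their test configuration gives a reason to doubt that it can always be made so. It has two unstable Fourier modes, and one standing wave in the second mode vanishes at all four sensors. The expert never needs to search for this wave, so its actions give no lesson in how to find it. This leads to our question:

> *For which sensor arrays does DAgger make the online loss small, and how small can any policy make it?*

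We call an unstable mode *blind* if one of its standing waves vanishes at every sensor. Our contributions are as follows.

- With a blind mode, DAgger can fail at every round, despite infinite data and exact regression. Its limit lets the field reach order one on the time scale of the uncontrolled instability.
- A blind mode raises the smallest achievable loss from $\sigma^2$ to $\sigma$. The lower bounds hold for all policies.
- Without a blind mode, DAgger attains the loss $\sigma^2$. With any array, DAgger applied to a probing expert attains the loss $\sigma$. Both bounds, and the number of rounds, are polynomial in the horizon.

For perturbations of size $\sigma$ and horizon $C\log(1/\sigma)$, the worst-case losses are as follows, up to powers of $\log(1/\sigma)$.

| Sensor array | DAgger | Best policy | DAgger with probing |
|---|---|---|---|
| No blind mode | $\sigma^2$ | $\sigma^2$ | not needed |
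| A blind mode | $1$ | $\sigma$ | $\sigma$ |

Section 2 sets up the problem, Section 3 states the results, and Section 4 applies them to the benchmark. Section 5 discusses limitations. The proofs are in the appendices.

### 1.1 Related work

**Control of plasma instabilities.** Stabilizing fields have been designed from the initial distribution [3] and by feedback on the full state [4]. The closest works are [1] and its predecessor [2]. The latter bounds the best *offline* loss, with error terms that vanish only as the sensors become dense in space and time. The convergence of DAgger is left open in [1]. To our knowledge, neither upper nor lower bounds on the achievable *online* loss were known. Here the array and the sampling interval are fixed.

**Imitating a privileged expert.** DAgger is due to Ross, Gordon and Bagnell [5]. Weihs et al. [6] and Warrington et al. [7] observed that a partially observing student learns the posterior average of its expert and may fail to gather information. The discrete-time fixed-point iteration, and the idea of changing the expert, also appear in [7]. We give an exact criterion for this failure in a kinetic equation, together with a rate-optimal repair.

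**Detectability and probing.** Absence of blind modes is the Hautus test [8] for the linearized plasma. That symmetry constrains sensor and actuator placement is known from other extended systems [9]. Probing goes back to dual control [10], and perturbed feedback is used to restore observability in [11, 12]. For finite-dimensional systems with bilinear observations, certainty equivalence is known to be suboptimal [13, 14]. Our observations are linear, and the probe works through the nonlinearity of the Vlasov equation. We also borrow the instability bootstrap of Guo and Strauss [15] and Dobrushin's comparison of characteristics [16].

## 2 Preliminaries: Vlasov–Poisson System and Imitation Learning

### 2.1 Vlasov–Poisson equations

Let $\mathbb T=\mathbb R/L\mathbb Z$ and $k_j=2\pi j/L$, and write $\|\cdot\|$ for the $L^2(\mathbb T)$ norm. Let $\Pi_j$ project onto $\mathcal V_j=\operatorname{span}\{\cos k_jx,\sin k_jx\}$, and let $\Pi_{\le K}$ project onto trigonometric polynomials of degree at most $K$.

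For $h(x,v)$, put $\rho[h]=\int h\,dv$. Let $E[h]$ be the mean-zero function with $\partial_xE[h]=L^{-1}\int\rho[h]\,dx-\rho[h]$. With $\mathcal T=\partial_t+v\partial_x$, the controlled system is
$$
\mathcal Tf=F\,\partial_vf,\qquad F_t=E_t+H_t,\qquad E_t=E[f_t]. \tag{1}
$$
The equilibrium $\mu(v)$ is an even, finite Gaussian mixture of unit mass. Writing $\hat\mu(\xi)=\int e^{-i\xi v}\mu\,dv$, its dispersion functions are
$$
\mathcal D_j(\lambda)=1+\int_0^\infty e^{-\lambda t}\kappa_j(t)\,dt,\qquad \kappa_j(t)=t\,\hat\mu(k_jt).
$$

**Assumption 1 (Spectrum).** For $1\le j\le J$, the only zero of $\mathcal D_j$ in $\{\operatorname{Re}\lambda\ge0\}$ is a simple zero $\gamma_j>0$. For $j>J$ there is none. The rates $\gamma_1,\dots,\gamma_J$ are distinct.

Put $\mathcal V=\bigoplus_{j=1}^J\mathcal V_j$ and $\underline\gamma=\min_j\gamma_j$. We use the phase-space norms
$$
\|h\|_r=\max_{|\mathbf a|\le r}\sup_{x,v}(1+v^2)^2|\partial^{\mathbf a}h|,\qquad |h|_r=\sum_{|\mathbf a|\le r}\int\sup_x|\partial^{\mathbf a}h|\,dv .
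$$
They satisfy $\|E[h]\|_{C^{r+1}}\le C|h|_r$ and $|(1+v^2)h|_r\le C\|h\|_r$.

**Assumption 2 (Initial data).** The initial state is drawn from a prior $\nu$ on nonnegative $C^4$ densities of mass $L$ with $\|f_0-\mu\|_4\le B\epsilon$.

We fix $B$ large enough to admit, for small $\epsilon$, two priors of the form $f_0=(1+\theta(x))\mu(v)$:

- under $\nu^{(j)}$, $\theta$ is uniform on the circle $\{\theta\in\mathcal V_j:\|\theta\|=\epsilon\}$, that is, a single mode with a random phase;
- under $\nu^{\rm ball}$, $\theta$ is uniform on $\{\theta\in\mathcal V:\|\theta\|\le\epsilon\}$.

Mass conservation gives $|E_t|\le L$. For the controls below, the standard one-dimensional theory [17] therefore provides a unique global solution. It preserves regularity and depends smoothly on $\theta$.

**Observations and policies.** Fix a horizon $T\ge2$, sensors $x_1,\dots,x_N$ and a sampling interval $\eta$. As in [1, 2], the readings are
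$$
y_{il}=\rho[f_{l\eta}](x_i)+\xi_{il},\qquad \xi_{il}\overset{\rm i.i.d.}{\sim}N(0,\sigma^2),\qquad 0\le l\eta\le T .
$$
A *policy* is a measurable map $y\mapsto H=\pi(y)$ such that $H_t$ depends only on readings up to time $t$. For each $y$, the path $H$ is bounded and takes values in trigonometric polynomials of a fixed degree $K\ge J$. The experiments of [1] use eight modes. The online loss against the expert $-E$ is
$$
\mathcal L(\pi)=\mathbb E\int_0^T\|E_t+H_t\|^2\,dt,
$$
evaluated along the rollout of $\pi$. We also write $\mathcal J(\pi)=\mathcal L(\pi)+\mathbb E\sup_{t\le T}\|E_t\|^2$.

**Definition.** A mode $1\le j\le J$ is *blind* if $k_j(x_i-x_1)\in\pi\mathbb Z$ for every $i$. Equivalently, some nonzero element of $\mathcal V_j$ vanishes at all sensors.

Throughout, $0<\epsilon,\sigma\le1/2$. Constants $c,C>0$ depend only on $\mu,L,K,B,\eta$ and the sensor array. The letter $P$ denotes a quantity $CT^C$. All three may change from line to line.

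### 2.2 The DAgger iteration

We allow experts of the form $p_t-E_t$, where $p$ is a prescribed field of degree at most $K$ with $|p|\le1$. The expert of [1] has $p=0$.

Start from $\pi_0=0$. Round $n$ rolls out the mixture $(1-\alpha_n)\pi_n(y)+\alpha_n(p-E)$, where $\alpha_n\in[0,1]$. Then $\pi_{n+1}$ minimizes, over all policies, the expected squared distance to the expert along that rollout. This is the population iteration of [1]. With $\alpha_0=1$, the policy $\pi_1$ is behavior cloning.

For a fixed path $u$, let $f[f_0;u,\alpha]$ solve (1) with $H=(1-\alpha)u+\alpha(p-E)$. Define the probability measure
$$
\nu_t(df_0)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{i,\ l\eta\le t}\big|y_{il}-\rho_{l\eta}[f_0;u,\alpha](x_i)\big|^2\Big)\,\nu(df_0)
$$
and the map
$$
\Psi_{y,\alpha}(u)_t=p_t-\Pi_{\le K}\int E_t[f_0;u,\alpha]\,\nu_t(df_0).
$$
When $u=\pi(y)$, causality and Bayes' rule make $\nu_t$ the posterior of $f_0$ under the mixed rollout. Least-squares regression returns a conditional mean, so
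$$
\pi_{n+1}(y)=\Psi_{y,\alpha_n}(\pi_n(y)).
$$
The minimizer is unique up to null sets, because $y$ has a positive density.

## 3 Theoretical results and algorithms

We first identify what DAgger computes.

**Proposition 1 (Convergence).** For every $y$, the map $\Psi_{y,0}$ has a unique bounded fixed point $\pi_\infty(y)$, and $\pi_\infty$ is a policy. If $\alpha_n\le2^{-n}$, then $\pi_n(y)\to\pi_\infty(y)$ uniformly in time, and
$$
|\mathcal J(\pi_n)-\mathcal J(\pi_\infty)|\le C\sigma^2\qquad\text{for } n\ge n_0:=CT\big(T^2+\log(1/\sigma)\big).
$$

See Appendix B.3 for the proof. If all initial states are driven by the same path $\pi_\infty(y)$, the fixed-point equation reads
$$
F_t[f_0]-p_t=\Pi_{\le K}\int\big(E_t[f_0]-E_t[f_0^\sharp]\big)\,\nu_t(df_0^\sharp)+(I-\Pi_{\le K})E_t[f_0]. \tag{2}
$$

### 3.1 Limitations caused by a blind mode

**Theorem 1 (DAgger fails).** Let $j$ be the largest blind mode, and take $\nu=\nu^{(j)}$ and $p=0$. There is a constant $c_*>0$ such that the following hold for all sufficiently small $\epsilon$, every noise level and every mixing schedule.

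1. If $T\ge C\log(1/\epsilon)$, then $\mathcal L(\pi_n)\ge\log^{-C}(1/\epsilon)$ for every $n$.
2. Let $T\ge T^*:=\gamma_j^{-1}\log(c_*/\epsilon)$. Under $\pi_\infty$, with probability at least $2/3$,
$$
\|E_t\|\ge c\quad\text{and}\quad\|E_t+H_t\|\ge c\qquad\text{for all }t\in[T^*-1,T^*].
$$

See Appendix A.1 for the proof.

**Interpretation.** The plasma and its mirror image give identical readings, even in the nonlinear regime. Regression averages their two expert actions, and the averaged action preserves the ambiguity. Unlike the unstable policy constructed in [1], this policy is the output of the learning algorithm itself.

A policy can break the symmetry, but it has to pay for doing so.

**Theorem 2 (Lower bounds for all policies).** Let $\nu=\nu^{\rm ball}$, $\epsilon\le\sigma\le c$ and $T\ge C\log(1/\epsilon)$. Every policy satisfies
$$
\mathcal L(\pi)\ge\sigma^2\log^{-C}(1/\epsilon).
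$$
If there is a blind mode, every policy satisfies
$$
\mathcal L(\pi)\ge\sigma\log^{-C}(1/\epsilon).
$$

See Appendix A.2 for the proof.

**Proof sketch.** Suppose the loss is $\zeta^2$. A hidden wave of amplitude $\zeta$ reaches the sensors only by interacting with a disturbance of size about $\zeta$. To detect and cancel it, the policy needs $\zeta^2\gtrsim\sigma$. A fixed pair of initial states does not suffice to prove this, since a faster visible instability can amplify the weak signal. We instead pair each initial state with an alternative that depends on the realized control, and show that the pairing nearly preserves volume.

### 3.2 Guarantees for DAgger and a probing expert

Put $\bar\sigma=\epsilon+4\sigma\sqrt{\log(1/\sigma)}$ and $\tau=(C_1T^{C_1})^{-1}$, where $C_1$ is a large constant. Fix $\chi\in C_c^\infty(-1,1)$ with $\chi(0)=1$. The probe is
$$
p_t(x)=\ddot b(t)\,\phi(x),\qquad \phi(x)=\cos k_1(x-x_1),\qquad b(t)=a\sum_{l\ge1}(-1)^l\chi\Big(\frac{t-l\eta}{\tau}\Big),\qquad a=\frac{\sqrt{\bar\sigma}}{\tau}. \tag{3}
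$$

**Theorem 3 (Matching upper bounds).** Let $\nu$ be any prior satisfying Assumption 2. Suppose that $2\le T\le c\bar\sigma^{-c}$, $\alpha_n\le2^{-n}$ and $n_0\le n\le\infty$.

- **(a)** If no mode is blind, DAgger with $p=0$ satisfies $\mathcal J(\pi_n)\le CT^C\bar\sigma^2$.
- **(b)** For any array with $N\ge1$, DAgger with the probe (3) satisfies $\mathcal J(\pi_n)\le CT^C\bar\sigma$.

See Appendix B.1 for the proof. In (b), the loss is still measured against $-E$, so it includes the cost of the probe. For $\epsilon\le\sigma$ and $T\ge C\log(1/\epsilon)$, both bounds match Theorem 2 up to a polynomial in $T$.

**Proof sketch.** At each sampling time, the probe slides the plasma a distance $a$ past the first sensor and brings it back. The direction alternates, so the alternating part of the signal measures $a\,\partial_x\rho(x_1)$. Together with $\rho(x_1)$, this determines the unstable amplitudes to accuracy $\sigma/a$. The loss is then about $a^2+\sigma^2/a^2$, which is smallest at $a\approx\sqrt\sigma$.

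## 4 Consequences for the two-stream benchmark

For $N$ equispaced sensors, mode $j$ is blind exactly when $N$ divides $2j$. The two-stream example analyzed in [1] has $J=2$, with $\gamma_1\approx0.296$ and $\gamma_2\approx0.257$. It therefore has a blind mode precisely for
$$
N\in\{1,2,4\}.
$$
In the worst case, three equispaced sensors outperform four, both for DAgger and for the optimal policy. Two sensors in general position also attain the rate $\sigma^2$.

The simulations in [1] use beam speed $2.4$, unit thermal speed and $L=10\pi$. Here the Penrose parameter is numerically $\int\mu'(v)v^{-1}dv\approx0.27$. It lies between $k_2^2=0.16$ and $k_3^2=0.36$, so again $J=2$, and the four sensors used there are blind to mode 2. Those simulations use a different prior and finite data, so we do not claim that Theorem 1 explains their late-time energy growth.

## 5 Conclusion

In the worst case over small perturbations, DAgger makes the online loss small exactly when the array has no blind mode. Otherwise the optimal loss is of the order of the noise amplitude rather than its variance, and a probing expert attains it.

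Our results concern exact population regression, and we have not optimized the powers of $T$. Theorem 1 uses an exactly symmetric prior, whereas Theorem 2 applies to every policy, however it was trained. Finite-sample guarantees remain open, as does the question of whether training errors can supply useful probing by accident.

## Appendix A. Proof of results in Section 3.1

We use four lemmas, proved in Appendix A.3.

**Lemma 1 (Transport).** Let $\mathcal Th=F\partial_vh+S$, $r\le4$ and $0<\beta\le1$. If $\int_0^t\|F_s\|_{C^r}ds\le\beta$, then
$$
\|h_t\|_r\le C\beta^{-r}\Big(e^{r\beta t}\|h_0\|_r+\int_0^te^{r\beta(t-s)}\|S_s\|_r\,ds\Big).
$$

Consider solutions of (1) with data as in Assumption 2 and controls of degree at most $K$. Call such a solution *$\delta$-quiet* on $[0,t]$, where $t\le T$, if
$$
\epsilon+\int_0^t\|F_s\|\,ds\le\delta .
$$
For two solutions $f,f^\sharp$ with the *same* control, write
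$$
d=f^\sharp-f,\qquad G=E[d]=F^\sharp-F,\qquad m(s)=\|d_0\|_3+\sup_{s'\le s}\|G_{s'}\| .
$$
A hypothesis $\delta\le1/P$ refers to a sufficiently large $P$.

**Lemma 2 (Quiet solutions).** If $f$ is $\delta$-quiet on $[0,t]$ and $\delta\le1/P$, then for $s\le t$,
$$
\|f_s-\mu\|_4\le P\delta,\qquad \|F_s\|_{C^4}\le C\|F_s\|+P\delta .
$$
If $f^\sharp$ is also $\delta$-quiet, then $\|d_s\|_3\le Pm(s)$ and $\mathcal Td=G\mu'+S$, where
$$
|S_s|_1\le\omega_s\,m(s),\qquad \omega_s=P(\delta+\|F_s\|),\qquad \int_0^t\omega_s\,ds\le P\delta .
$$

Let $U_sh=h(x-sv,v)$ and $w_j=1/\mathcal D_j'(\gamma_j)$. Let $\Gamma$ act on $\mathcal V_j$ as multiplication by $\gamma_j$. The *unstable amplitude* of $h$ is
$$
\mathcal A(h)=\sum_{j\le J}w_j\int_0^\infty e^{-\gamma_js}\,\Pi_jE[U_sh]\,ds\in\mathcal V .
$$
It satisfies $\|\mathcal A(h)\|\le C|h|_0$.

**Lemma 3 (Linear dynamics).** Suppose $\mathcal Th=E[h]\mu'+S$ on $[0,t]$, and put $R=|h_0|_1+\int_0^t|S_s|_1ds$. Then for $s\le t$,
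$$
\frac d{ds}\mathcal A(h_s)=\Gamma\mathcal A(h_s)+\mathcal A(S_s), \tag{4}
$$
$$
\big\|E[h_s]-e^{-\Gamma(t-s)}\mathcal A(h_t)\big\|_{C^2}\le CR. \tag{5}
$$
On each $\mathcal V_j$ with $j\le J$, the map $\theta\mapsto\mathcal A(\theta\mu)$ is a nonzero multiple of $\theta\mapsto E[\theta\mu]$.

For a solution $f$ of (1), the function $h=(I-\Pi_{\le K})(f-\mu)$ satisfies the hypothesis of Lemma 3 with $S=(I-\Pi_{\le K})(F\partial_v(f-\mu))$. Since $\mathcal A(h)=0$,
$$
\|(I-\Pi_{\le K})E_t\|_{C^2}\le C\epsilon+C\int_0^t|F_s\,\partial_v(f_s-\mu)|_1\,ds. \tag{6}
$$

**Lemma 4 (Separation).** Let $f,f^\sharp$ be $\delta$-quiet on $[0,t]$ with $\delta\le1/P$. Suppose $d_0=\theta\mu$ with $\theta\in\mathcal V$, and put $A_s=\mathcal A(d_s)$. Then for $s\le t$,
$$
m(s)\le C\|A_s\|,\qquad \|\dot A_s-\Gamma A_s\|\le C\omega_s\|A_s\|,\qquad \|A_t\|\ge ce^{\underline\gamma t}\|\theta\|,
$$
$$
\|G_s-e^{-\Gamma(t-s)}A_t\|_{C^2}\le\big(P\delta+Ce^{-\underline\gamma t}\big)\|A_t\| .
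$$

### A.1 Proof of Theorem 1

**Step 1: Every iterate is odd.** Translate so that $x_1=0$. Blindness means $-x_i\equiv x_i$ modulo $L/j$. Let $\mathcal Rf(x,v)=f(-x,-v)$, so that $E[\mathcal Rf](x)=-E[f](-x)$.

Suppose $u$ is odd and $L/j$-periodic in $x$. For $f_0$ in the support of $\nu^{(j)}$, uniqueness shows that $f[f_0;u,\alpha]$ is $L/j$-periodic and that
$$
f[\mathcal Rf_0;u,\alpha]=\mathcal Rf[f_0;u,\alpha].
$$
These two solutions have equal densities at all sensors. The prior is $\mathcal R$-invariant, so $\nu_t$ is too. Hence $\Psi_{y,\alpha}(u)$ is odd and $L/j$-periodic. By induction and Proposition 1, the same holds for $\pi_n(y)$, for all $y$ and all $n\le\infty$.

The odd part of the initial perturbation satisfies $\|\theta^{\rm odd}\|\ge\epsilon/2$ with probability $2/3$. We prove both claims on this event, for every fixed $y$.

**Step 2: Finite iterates.** Take $t=C\log(1/\epsilon)$, and apply the lemmas with horizon $t$ and $\delta=1/P$. The solution $f^\sharp=\mathcal Rf$ has the same control as $f$, with $\|F^\sharp_s\|=\|F_s\|$ and $d_0=-2\theta^{\rm odd}\mu$.

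If $f$ were $\delta$-quiet, Lemma 2 would give $\|A_t\|\le C$, while Lemma 4 would give $\|A_t\|\ge c\epsilon e^{\underline\gamma t}$. These are incompatible for our choice of $t$. Thus $\int_0^t\|F_s\|ds\ge\delta-\epsilon\ge\delta/2$. By Cauchy–Schwarz, $\int_0^t\|F_s\|^2ds\ge\delta^2/(4t)$, which proves the first claim.

**Step 3: The fixed point.** Multiples of a blind mode also satisfy the blindness condition. By maximality, $j$ is therefore the only unstable mode present in an $L/j$-periodic state. Write $\gamma=\gamma_j$.

Drive all initial states by $\pi_\infty(y)$, and put
$$
S^\theta=F^\theta\partial_v(f^\theta-\mu),\qquad W(t)=\sup_\theta\int_0^te^{\gamma(t-s)}|S^\theta_s|_1\,ds .
$$
The function $W$ is continuous and $W(0)=0$. Any difference $d=f^{\theta^\sharp}-f^\theta$ solves $\mathcal Td=E[d]\mu'+S^{\theta^\sharp}-S^\theta$. By (4)–(6),
$$
\|E[d_t]-e^{\gamma t}\mathcal A(d_0)\|_{C^2}+\|(I-\Pi_{\le K})E^\theta_t\|_{C^2}\le C(\epsilon+W(t)). \tag{7}
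$$

Suppose $W(s)\le\epsilon e^{\gamma s}$ on $[0,t]$, where $t\le T^*$. Then (2) and (7) give $\|F^\theta_s\|_{C^2}\le C\epsilon e^{\gamma s}$. For small $c_*$, Lemma 1 applies to $f^\theta-\mu$ with source $F^\theta\mu'$, $r=2$ and $\beta=\min(1,\gamma/4)$. It gives $\|f_s^\theta-\mu\|_2\le C\epsilon e^{\gamma s}$. Therefore
$$
W(t)\le C\epsilon^2e^{2\gamma t}\le Cc_*\,\epsilon e^{\gamma t}.
$$
For small $c_*$, continuity extends this bound to all of $[0,T^*]$.

Now take $d=\mathcal Rf-f$, so that $E[d]=-2E^{\rm even}$. By (7) and the last assertion of Lemma 3,
$$
\|E_t^{\rm even}\|\ge(c-Cc_*)\,\epsilon e^{\gamma t}-C\epsilon .
$$
Choose $c_*$ small and then $\epsilon$ small. The right side is then bounded below by a positive constant on $[T^*-1,T^*]$. Since $H$ is odd, $E$ and $E+H$ have the same even part. ∎

### A.2 Proof of Theorem 2

Set $t=2\underline\gamma^{-1}\log(1/\epsilon)$ and apply the lemmas with horizon $t$. Let $Q=C't^{C'}$, with $C'$ large enough that $Q$ dominates every $P$ below.

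If $j$ is blind, put $\zeta=\sqrt\sigma/Q$ and let $\psi$ be the unit vector proportional to $\cos k_j(x-x_1)$. Then $\psi'(x_i)=0$ for all $i$. For the general bound, put $\zeta=\sigma/Q$ and $j=1$, and take any unit vector $\psi\in\mathcal V_1$. In both cases it suffices to show $\mathcal L(\pi)\ge c\zeta^2$, so we may assume $\mathcal L(\pi)\le\zeta^2/4$.

**Step 1: Coordinates at the final time.** Fix the readings $y$ up to time $t$, and drive every initial state by $\pi(y)$. Define
$$
\Phi_s(\theta)=\mathcal A(f^\theta_s),\qquad I(\theta,y)=\int_0^t\|F_s^\theta\|^2ds,
$$
$$
\Omega=\Big\{\theta\in\mathcal V:\ \|\theta\|<\epsilon,\ \int_0^t\|F^\theta_s\|\,ds<C_2t\zeta\Big\},
$$
where $C_2$ is a large constant. The set $\Omega$ is open. Its solutions are $\delta$-quiet with $\delta=\epsilon+C_2t\zeta\le1/P$. By Lemma 4, $\Phi_t$ is injective on $\Omega$.

Let $M_s=D_\theta\Phi_s$. Passing to the limit in difference quotients in the integrated form of Lemma 4 gives
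$$
\|(\dot M_s-\Gamma M_s)z\|\le C\omega_s\|M_sz\|\qquad\text{for all }z\in\mathcal V\text{ and a.e. }s .
$$
The matrix $M_0$ is invertible and independent of $\theta$. Hence $M_s$ is invertible, and Liouville's formula gives
$$
\tfrac12\le\frac{\det M_t}{e^{t\operatorname{tr}\Gamma}\det M_0}\le2\qquad\text{on }\Omega. \tag{8}
$$

**Step 2: The alternative state.** Let $n_y$ be the number of readings up to time $t$. Choose $c_0>0$ with $(1-c_0)^{2J}\ge3/4$. Let $\mathcal G$ be the event that
$$
I(\theta,y)\le\zeta^2,\qquad \|\theta\|\le(1-c_0)\epsilon,\qquad \textstyle\sum_{i,l}\xi_{il}^2\le4\sigma^2n_y .
$$
Each condition fails with probability at most $1/4$, so $\mathbb P(\mathcal G)\ge1/4$.

For $(\theta,y)\in\mathcal G$, lift the segment from $\Phi_t(\theta)$ to $\Phi_t(\theta)+\zeta\psi$ through the local diffeomorphism $\Phi_t$. At each point $\theta^\sharp$ of the lift, Lemma 4 gives
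$$
\|\theta^\sharp-\theta\|\le C\epsilon^2\zeta,\qquad \int_0^t\|F^{\theta^\sharp}_s\|ds\le\sqrt t\,\zeta+Ct\zeta\le\tfrac12C_2t\zeta .
$$
So the lift stays in a compact subset of $\Omega$ and reaches its endpoint
$$
\theta^\sharp=\Phi_t^{-1}\big(\Phi_t(\theta)+\zeta\psi\big).
$$
For fixed $y$, the map $\theta\mapsto\theta^\sharp$ is injective. By (8), its Jacobian is at least $1/4$.

**Step 3: Change of measure.** Lemma 4 gives
$$
\|G_s-\zeta e^{-\gamma_j(t-s)}\psi\|_{C^2}\le P\delta\zeta .
$$
It follows that
$$
I(\theta,y)+I(\theta^\sharp,y)\ge\tfrac12\int_0^t\|G_s\|^2ds\ge c\zeta^2. \tag{9}
$$
Moreover, $\rho[d]=-\partial_xG$. The two densities at any sensor therefore differ by at most $P\delta\zeta$ in the blind case, and by at most $C\zeta$ in general. Both quantities are at most $P\sigma/Q\le\sigma/n_y$.

On $\mathcal G$, the Gaussian likelihoods consequently satisfy $q(y\mid\theta)\le e^3q(y\mid\theta^\sharp)$. Multiply (9) by $q(y\mid\theta)$ and integrate over $\mathcal G$. In the second term, change variables to $\theta^\sharp$ at fixed $y$. Since the prior is uniform,
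$$
c\zeta^2/4\le(1+4e^3)\,\mathcal L(\pi).\qquad∎
$$

### A.3 Proofs of Lemmas 1–4

**Proof of Lemma 1.** Differentiate the equation and follow the quantities $\beta^l(1+v^2)^2\partial_x^k\partial_v^lh$, with $k+l\le r$, along characteristics. The commutator with $v\partial_x$ trades a $v$-derivative for an $x$-derivative. It contributes at most $r\beta$ times the supremum of these quantities. The commutator with $F\partial_v$ and the derivative of the weight contribute at most $C\beta^{-1}\|F\|_{C^r}$ times that supremum. Grönwall's inequality gives the claim. ∎

**Proof of Lemma 2.** Put $g=f-\mu$. Since $F=\Pi_{\le K}F+(I-\Pi_{\le K})E[g]$, we have $\|F\|_{C^5}\le C(\|F\|+\|g\|_4)$. Interpolation gives, for $0<\vartheta\le1$,
$$
\|F\|_{C^4}\le\vartheta\|g\|_4+C\vartheta^{-5}\|F\| .
$$
As long as $\int\|F\|_{C^4}\le1/T$, Lemma 1 with $\beta=1/T$ applies to $\mathcal Tg=F\partial_vg+F\mu'$. It yields
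$$
\sup\|g\|_4\le CT^4\big(\vartheta T\sup\|g\|_4+\vartheta^{-5}\delta\big).
$$
Taking $\vartheta=cT^{-5}$ gives $\|g\|_4\le P\delta$, and hence the bound on $F$. In particular $\int\|F\|_{C^4}\le P\delta\le1/(2T)$, which closes the continuity argument.

Next,
$$
\mathcal Td=F\partial_vd+G\partial_vf^\sharp, \tag{10}
$$
and $\|G\|_{C^3}\le\vartheta\|d\|_3+C\vartheta^{-4}\|G\|$. The same absorption argument with $r=3$ gives $\|d_s\|_3\le Pm(s)$. The bound on $S=F\partial_vd+G\partial_v(f^\sharp-\mu)$ follows. ∎

**Proof of Lemma 3.** For $z\in\mathcal V_j$, direct computation gives $E[U_s(z\mu')]=-\kappa_j(s)z$. Since $\mathcal D_j(\gamma_j)=0$, this implies
$$
\Pi_j\mathcal A(E[h]\mu')=w_j\Pi_jE[h].
$$
Integration by parts in $s$ gives
$$
\Pi_j\mathcal A(-v\partial_xh)=\gamma_j\Pi_j\mathcal A(h)-w_j\Pi_jE[h].
$$
Adding these identities proves (4).

Extend $S$ by zero after time $t$, and set
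$$
\Xi_s=E\Big[U_sh_0+\int_0^sU_{s-s'}S_{s'}\,ds'\Big].
$$
Then $\|\Xi_s\|_{C^2}\le CR$ for all $s\ge0$. Duhamel's formula gives $\Pi_jE[h]+\kappa_j*\Pi_jE[h]=\Pi_j\Xi$. Thus $\Pi_jE[h]=\Pi_j\Xi+\mathsf r_j*\Pi_j\Xi$, where $\mathsf r_j$ has Laplace transform $1/\mathcal D_j-1$.

The function $\mathcal D_j$ is entire, and $\mathcal D_j-1=O(|\lambda|^{-2})$ on $\operatorname{Re}\lambda\ge-1$. Shifting the inversion contour just past the imaginary axis shows that
$$
\mathsf r_j^0(s):=\mathsf r_j(s)-\mathbf 1_{j\le J}\,w_je^{\gamma_js}
$$
decays exponentially. For large $j$, a Neumann series gives $\|\mathsf r_j\|_{L^1}\le2\|\kappa_j\|_{L^1}\le Cj^{-2}$. Hence $\sum_j\|\mathsf r_j^0\|_{L^1}<\infty$. The projections $\Pi_j$ are uniformly bounded on $C^2$, so
$$
E[h_s]=\sum_{j\le J}w_j\int_0^se^{\gamma_j(s-s')}\Pi_j\Xi_{s'}\,ds'+O_{C^2}(R).
$$
Extending these integrals to infinity costs another $O(R)$. By (4) and Fubini's theorem, the extended sum equals $e^{-\Gamma(t-s)}\mathcal A(h_t)$. This proves (5).

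Finally, for $\theta\in\mathcal V_j$,
$$
\mathcal A(\theta\mu)=w_j\Big(\int\frac{\gamma_j\,\mu(v)}{\gamma_j^2+k_j^2v^2}\,dv\Big)E[\theta\mu],
$$
and the integral is positive. ∎

**Proof of Lemma 4.** By Lemma 3, $\|d_0\|_3\le C\|\theta\|\le C\|A_0\|$. Solving (4) backward from time $s$ gives $\|A_0\|\le\|A_s\|+P\delta m(s)$. Then (5), applied on $[0,s]$, yields
$$
m(s)\le C\|A_s\|+P\delta m(s).
$$
Absorbing the last term proves the first claim. The second follows from (4) and Lemma 2. It implies $\frac d{ds}\|A_s\|\ge(\underline\gamma-C\omega_s)\|A_s\|$, which gives the third. The fourth is (5) with $R\le C\|\theta\|+P\delta m(t)$. ∎

## Appendix B. Proof of the guarantees

In this appendix, no $C$ or $P$ depends on $\tau$ until the last paragraph of B.1. We choose $C_1$ so that $\tau\le\eta/2$ and every product $P\tau$ below is small. The restriction on $T$ then ensures $\bar\sigma\le\tau^{10}$.

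Put $\varrho=\bar\sigma/\tau$ in case (a), and $\varrho=\sqrt{\bar\sigma}=a\tau$ in case (b). In both cases,
$$
\bar\sigma\le\tau\varrho,\qquad \varrho\le\tau^5,\qquad |p|\le C\varrho\tau^{-3}\le1,\qquad \int_0^T\|p_t\|\,dt\le CT\varrho\tau^{-2}.
$$
Write $e=F-p$ and $\delta=CT\varrho\tau^{-2}$. The next lemma says that two solutions with similar readings have similar fields.

**Lemma 5 (Nonlinear detectability).** In either case of Theorem 3, let $f,f^\sharp$ have data as in Assumption 2 and the same control of degree at most $K$. Suppose that
$$
\int_0^t\|e_s\|_{C^2}\,ds\le\varrho,\qquad |\rho[d_{l\eta}](x_i)|\le2\bar\sigma\quad\text{for all } i\text{ and all } l\eta\le t .
$$
Then $m(t)\le C\tau\varrho$.

### B.1 Proof of Theorem 3

By Proposition 1, it suffices to treat $\pi_\infty$.

**Step 1: The posterior fits the data.** Let $\mathcal B_l$ be the set of initial states which, when driven by $\pi_\infty(y)$, match every reading up to time $l\eta$ to within $\bar\sigma$. This set depends only on those readings. The tower property and the Gaussian tail bound give
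$$
\mathbb E\,\nu_{l\eta}(\mathcal B_l^c)=\mathbb P(f_0\notin\mathcal B_l)\le CT\sigma^8 .
$$
By Markov's inequality and a union bound, outside an event of probability $CT^2\sigma^7$ we have
$$
f_0\in\mathcal B_l\quad\text{and}\quad\nu_{l\eta}(\mathcal B_l^c)\le\sigma\qquad\text{for all } l .
$$
All fields are bounded, so the exceptional event contributes at most $CT^3\sigma^7$ to $\mathcal J$. We work on its complement.

**Step 2: Bootstrap.** Suppose $\int_0^t\|e_s\|_{C^2}ds\le\varrho$. Then $f$ is $\delta$-quiet. We estimate the right side of (2) in three parts.

- States in $\mathcal B_{\lfloor t/\eta\rfloor}$ contribute at most $C\tau\varrho$, by Lemma 5.
- The remaining states contribute at most $C\sigma$.
- The high modes contribute at most $C\epsilon+P\delta^2$, by (6) and Lemma 2.

Since $\delta^2\le P\tau\varrho$, we obtain $\|e_t\|_{C^2}\le P\tau\varrho$. The same bound holds at all earlier times, so $\int_0^t\|e_s\|_{C^2}ds\le\varrho/2$. By continuity, the hypothesis holds on all of $[0,T]$.

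Consequently $\|F_t\|\le C\varrho\tau^{-3}$, and Lemma 2 gives $\|E_t\|\le P\delta$. As $1/\tau$ is polynomial in $T$, we conclude that $\mathcal J(\pi_\infty)\le CT^C\varrho^2$. This proves both (a) and (b). ∎

### B.2 Proof of Lemma 5

The function $m$ is continuous, and $m(0)\le C\epsilon\le C\tau\varrho$. By a continuity argument, we may assume that $m:=m(t)\le\varrho$. Both solutions are then $\delta$-quiet with $\delta\le CT\tau^3$, so Lemma 2 applies.

**Case (a).** Apply Lemma 3 to $d$, with $R\le C\epsilon+P\delta m$. Write $z=\mathcal A(d_t)$ and $z_j=\Pi_jz$. We claim that $\|z\|\le C(\bar\sigma+R)$.

If $t\le(2J+1)\eta$, this follows from (4). Otherwise, (5) and the hypothesis on the readings give
$$
\Big|\sum_{j\le J}e^{-\gamma_j(t-l\eta)}z_j'(x_i)\Big|\le C(\bar\sigma+R).
$$
The last $J$ sampling times form a Vandermonde system with distinct nodes $e^{\gamma_j\eta}$. Hence $|z_j'(x_i)|\le C(\bar\sigma+R)$ for all $i$ and $j$. No mode is blind, so these values control $z$, and the claim follows.

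By (5), $m\le C\bar\sigma+P\delta m$. Therefore $m\le C\bar\sigma=C\tau\varrho$.

**Case (b), Step 1: Removing the probe.** Define the operators
$$
Z=\phi\partial_x-v\phi'\partial_v,\qquad Y=2v\phi'\partial_x-v^2\phi''\partial_v,\qquad \mathcal N=\dot b\,\phi\partial_v+bZ .
$$
We have $[v\partial_x,\phi\partial_v]=-Z$ and $[v\partial_x,Z]=Y$. It follows that
$$
[\mathcal T,\mathcal N]=p\,\partial_v+bY. \tag{11}
$$
Put $\tilde f=(I-\mathcal N)f^\sharp$ and $\tilde d=(I-\mathcal N)d$. Their initial values are $f^\sharp_0$ and $d_0$. By (11),
$$
\mathcal T\tilde f=(e+G)\partial_vf^\sharp-\mathcal N(F^\sharp\partial_vf^\sharp)-bYf^\sharp .
$$

We have $|b|+|\dot b|\le Ca/\tau$, $\int|b|\le CTa\tau$ and $(a/\tau)\delta\le CT\varrho$. Lemma 2 therefore gives
$$
\int_0^t\Big(\|e\|_{C^2}+\|G\|_{C^2}+|b|+\frac a\tau\big(\|F\|_{C^3}+\|F^\sharp\|_{C^3}\big)\Big)ds\le P\varrho. \tag{12}
$$
The coefficients of $Z$ and $Y$ grow at most quadratically in $v$, and $\|f^\sharp\|_4\le C$. Hence $\int_0^t|\mathcal T\tilde f|_2\,ds\le P\varrho$. Since $|U_sh|_2\le CT^2|h|_2$ for $s\le T$, Duhamel's formula gives
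$$
|\tilde f_s-\mu|_2\le P\varrho. \tag{13}
$$

Next, $[G\partial_v,\mathcal N]=-b\,\partial_x(\phi G)\,\partial_v$ and $G=E[\tilde d]+bE[Zd]$. Combining these identities with (10) and (11) gives $\mathcal T\tilde d=E[\tilde d]\mu'+\tilde S$, where
$$
\tilde S=G\,\partial_v(\tilde f-\mu)+e\,\partial_vd-\mathcal N(F\partial_vd)+b\big(E[Zd]\mu'-\partial_x(\phi G)\,\partial_vf^\sharp-Yd\big).
$$
Term by term,
$$
|\tilde S|_1\le C\|d\|_3\Big(|\tilde f-\mu|_2+\|e\|_{C^1}+\frac a\tau\|F\|_{C^2}+|b|\Big).
$$
By (12), (13) and Lemma 2, we may apply Lemma 3 to $\tilde d$ with
$$
R\le C\epsilon+P\varrho\,m=C\epsilon+Pa\tau\,m .
$$
The factor $\tau$ makes this error smaller than the probe's signal, which has size $am$.

**Case (b), Step 2: Reading the sensor.** Integrating the definition of $\tilde d$ in $v$ gives
$$
\rho[d]=\rho[\tilde d]+b\,\partial_x\big(\phi\,\rho[d]\big).
$$
In particular, $\|\rho[d]-\rho[\tilde d]\|_{C^1}\le Pam$.

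Write $z=\mathcal A(\tilde d_t)$ and $z_j=\Pi_jz$. Recall that $\phi(x_1)=1$, $\phi'(x_1)=0$ and $b(l\eta)=(-1)^la$ for $l\ge1$. By (5),
$$
-\rho[d_{l\eta}](x_1)=\sum_{j\le J}e^{-\gamma_j(t-l\eta)}\Big(z_j'(x_1)+(-1)^la\,z_j''(x_1)\Big)+O(R+Pa^2m).
$$
If $t>(2J+1)\eta$, the last $2J$ sampling times form a Vandermonde system with distinct nodes $\pm e^{\gamma_j\eta}$. An element $z_j\in\mathcal V_j$ is determined by $z_j'(x_1)$ and $z_j''(x_1)$, so
$$
\|z\|\le\frac Ca\big(\bar\sigma+R+Pa^2m\big).
$$
For smaller $t$, the same bound follows from (4). Using (5) once more,
$$
m\le C\epsilon+\|z\|+CR+Pam\le\frac{C\bar\sigma}a+P(\tau+a)\,m .
$$
Since $a\le\tau^4$, the last term can be absorbed. Finally, $\bar\sigma/a=\tau\varrho$. ∎

### B.3 Proof of Proposition 1

Because $|E|\le L$ and $|p|\le1$, every $\Psi_{y,\alpha}$ takes values in a fixed closed ball of bounded paths. For controls in this ball, $|F|\le C$. Velocities thus change by at most $CT$, so $\rho\le CT$ and $|\partial_xF|\le CT$.

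**Step 1: Dependence on the control.** Compare $f=f[f_0;u,\alpha]$ with $f^\sharp=f[f_0;u^\sharp,0]$. Let $\Delta(t)$ be the supremum distance between their characteristic flows, lifted to $\mathbb R^2$.

The Poisson kernel is Lipschitz apart from one jump. The mass within distance $\Delta$ of any point is at most $CT\Delta$. Hence $\|E_t-E_t^\sharp\|_\infty\le CT\Delta(t)$, and Grönwall's inequality gives
$$
\Delta(t)\le C\int_0^te^{CT(t-s)}\big(\|u_s-u^\sharp_s\|+\alpha\big)\,ds .
$$
The inverse flows are $e^{CT^2}$-Lipschitz, and $|\nabla f_0|\le C(1+v^2)^{-2}$. It follows that $\|\rho_t-\rho_t^\sharp\|_\infty\le e^{CT^2}\Delta(t)$.

If two log-likelihoods differ uniformly by at most $w$, their posteriors differ by at most $Cw$ in total variation. Put $\Lambda=e^{CT^2}\sigma^{-2}(1+\max|y_{il}|)$ and $l=\lfloor t/\eta\rfloor$. For some constant $C_3$, we obtain
$$
\|\Psi_{y,\alpha}(u)_t-\Psi_{y,0}(u^\sharp)_t\|\le C_3T\int_0^te^{C_3T(t-s)}\|u_s-u^\sharp_s\|\,ds+\Lambda\sup_{s<l\eta}\|u_s-u_s^\sharp\|+\Lambda\alpha .
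$$
The supremum involves only earlier sampling intervals, and it is zero when $l=0$.

**Step 2: Contraction.** Use the norm
$$
\|u\|_*=\sup_{t\le T}e^{-5C_3Tt}(4\Lambda)^{-\lfloor t/\eta\rfloor}\|u_t\| .
$$
The preceding estimate becomes
$$
\|\Psi_{y,\alpha}(u)-\Psi_{y,0}(u^\sharp)\|_*\le\tfrac12\|u-u^\sharp\|_*+\Lambda\alpha .
$$
Thus $\Psi_{y,0}$ has a unique fixed point. It is measurable and causal, being a limit of such maps. If $\alpha_n\le2^{-n}$, then
$$
\sup_t\|\pi_n(y)_t-\pi_\infty(y)_t\|\le(4\Lambda)^{CT}(n+1)2^{-n}. \tag{14}
$$

**Step 3: Convergence of the loss.** The random variable whose mean is $\mathcal J$ is bounded by $CT$. By Step 1, both it and the log-likelihood are $C\Lambda$-Lipschitz in the control.

Under either policy, $\max|y_{il}|\le C'T$ outside an event of probability $CTe^{-T^2/(2\sigma^2)}$. That event contributes at most $C\sigma^2$. On its complement, $\log\Lambda\le C(T^2+\log(1/\sigma))$. For $n\ge n_0$, (14) then makes the two integrands and the two log-likelihoods differ by at most $\sigma^2/T$. Integrating over $(f_0,y)$ gives $|\mathcal J(\pi_n)-\mathcal J(\pi_\infty)|\le C\sigma^2$. ∎
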